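# How many corrupted records does the Hosmer–Lemeshow test tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouping patients by predicted risk limits what a wrong record can do to its own group. But equal-frequency groups must stay equal, so a record that changes rank also pushes a clean record across every boundary it passes. We show that with small groups these clean records decide the robustness of the Hosmer–Lemeshow test. For a frozen model, with $n$ patients in a growing number of groups of size $m$, we find up to constants the largest rise and the largest fall that $k$ corrupted predictions can cause. For $m\le n^{1/3}$ the test tolerates, in the worst case, of order $m/(\log m)^{3/2}$ records, whatever the sample size. Beyond that number the $p$-value of a calibrated model can be driven to zero or to one. The logarithm is sharp and comes from the Leighton–Shor phenomenon in random matching. We also find the thresholds for all larger groups, where raising a false alarm is easier than hiding a misfit. With groups of twenty-five, in large samples, $k$ records can move the standardised statistic either way by at least $0.49\sqrt k$ on average. Averaging over the position of the boundaries removes the effect.

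## 1 Introduction

The test of Hosmer and Lemeshow (1980) sorts patients by predicted risk and compares observed with expected events in groups of equal size. Ten groups are customary, but large studies may use many more. Paul et al. (2013) recommend increasing the number with the sample, to several hundred at ten thousand patients.

Ebrahim et al. (2026) point out that grouping also protects a test against corrupted covariates. At fixed coefficients, one wrong record changes each standardised group residual by a bounded amount, of order $m^{-1/2}$ for groups of size $m$. Their test, EDGE, projects these residuals onto a few smooth shapes, by default with about twenty-five patients a group. They note that the same bound applies to the Hosmer–Lemeshow statistic.

Their proof observes that a corrupted record displaces one other record at each boundary between its old and new rank. It may therefore touch all $G$ groups. Adding the bounds over the groups protects the Hosmer–Lemeshow verdict only against $o(\sqrt{m/G})$ records, which is less than one record once $G>m$. Ignoring the displaced records suggests instead that of order $\sqrt n$ are tolerated at a fixed group size. We ask what the displaced records really do, and how many corrupted records the test tolerates as a result.

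Other instabilities of the test are well documented. Its $p$-value depends on the ordering of tied predictions (Bertolini et al., 2000) and on the number and construction of the groups (Henzi et al., 2023). Binned calibration errors are discontinuous in the predictions (Błasiok et al., 2023). The number of records that must change to reverse a verdict is the resistance of Ylvisaker (1977). It is known in clinical research as the fragility index (Walsh et al., 2014), and Broderick et al. (2020) approximate its analogue for deletions by linearisation. To our knowledge its order has not been determined for the Hosmer–Lemeshow test with a growing number of groups. The contributions of this paper are:

1. **A mechanism.** Corrupted records shift the group boundaries along a path of bounded variation, and the statistic collects fresh noise along that path. The best path gains a factor $(\log k)^{3/4}$, for $k\le\min(m,G)$, over a typical one (Section 3).
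2. **The exact order of the tolerance.** We prove matching upper and lower bounds on the largest change in the statistic, under calibration and under local misfit (Theorem 1). They give the thresholds for a false alarm and for a hidden misfit at every group size (Theorem 2).
3. **A constant and a repair.** Proposition 1 gives an explicit lower bound at a fixed group size. Proposition 2 shows that overlapping groups restore a tolerance of $o(\sqrt n)$ records there.

Section 2 defines the problem and Section 3 explains the mechanism. Section 4 states the results and Section 5 discusses their use. All proofs are in Appendix A.

## 2 The statistic and its corruptions

### 2.1 Grouped residuals

We work in external validation, where the predictions $p_1<\dots<p_n$ are frozen and the binary outcomes $y_i$ are independent. Let $n=Gm$ and number the groups $g=0,\dots,G-1$. The standardised residual of the *window* of records $a+1,\dots,a+m$ is

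$$
\rho_a=\frac{\sum_{i=a+1}^{a+m}(y_i-p_i)}{\{\sum_{i=a+1}^{a+m}p_i(1-p_i)\}^{1/2}},
$$

and the Hosmer–Lemeshow statistic is

$$
H=\sum_{g=0}^{G-1}\rho_{gm}^2 .
$$

The test refers $H$ to $\chi^2_G$ at a fixed level, so the verdict is decided on the scale $\sqrt G$. The denominator is that of Ebrahim et al. (2026). The proofs apply unchanged to the classical variance $m\bar p(1-\bar p)$, with $\bar p$ the mean prediction of the group.

Conditions (A1) and (A2) of Appendix A keep the risks away from zero and one. They allow a calibrated model, and also a miscalibration of bounded variation that moves each group residual by a bounded amount.

### 2.2 Corrupted records

A *$k$-corruption* replaces at most $k$ predictions by other values in the range allowed by (A1), and changes no outcome. The records are then sorted and grouped again, giving a statistic $H'$. Define

$$
\Delta_k^+=\sup\,(H'-H),\qquad \Delta_k^-=\sup\,(H-H'),
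$$

with the suprema over all $k$-corruptions of the observed data. The first measures how far the data can be pushed towards a false alarm, and the second how much evidence of misfit can be hidden. As for any fragility index, the corruption may depend on the outcomes.

## 3 Why clean records move the statistic

### 3.1 The shift of the boundaries

After a corruption, group $g$ consists essentially of a window of the original list that starts at $gm+s_g$. The shift $s_g$ rises by one where a record has left and falls by one where a record has arrived. Thus $k$ records produce a path $s$ with total variation of order $k$, and the choice of records controls its shape.

The change in $H$ has two parts. The *direct* part comes from the groups that the corrupted records leave or join. The *displacement* part is

$$
\sum_g\bigl(\rho_{gm+s_g}^2-\rho_{gm}^2\bigr), \tag{1}
$$

and most of its terms may come from groups that contain no corrupted record.

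### 3.2 The size of the best shift

The following argument is heuristic; Lemmas 1 and 2 prove its conclusion. Sliding a window by one place changes its squared residual by a nearly centred amount with variance of order $1/m$. For $k\le\min(m,G)$, therefore, (1) resembles $m^{-1/2}$ times the white noise under the graph of $s$ in a $G\times k$ rectangle. A typical path collects $\sqrt{Gk/m}$.

A path can do better by bending towards favourable noise at each of about $L=\log k$ scales. Rescale the rectangle to a unit square and give each bend slope $L^{-1/2}$. The slopes have random signs, so their sum remains of order one. Each scale gains the square root of the slope, $L^{-1/4}$, and all scales together gain $L^{3/4}$.

This exponent is known from planar matching (Shor, 1986; Leighton and Shor, 1989; Talagrand, 2014) and from the random-field Ising model (Ding and Wirth, 2023). Our upper bound adapts Talagrand's ellipsoid argument, and our lower bound adapts the multiscale triangles used in that literature. Here the noise is a dependent quadratic form in Bernoulli variables, and it saturates once a window has moved by its own length. This limits the number of useful scales to order $\log m$.

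## 4 The number of records the test tolerates

### 4.1 The largest change in the statistic

Put $L=\log(e\min\{k,m,G\})$ and

$$
D=\sqrt{\frac{Gk}{m}}\;L^{3/4},\qquad A=k\sqrt{\frac{\log G}{m}},\qquad B=\frac{k\min(k,m)}{m}.
$$

**Theorem 1 (Worst-case influence).** *Assume (A1) and (A2). There are $c,C>0$, depending only on the constants in those conditions, with the following properties.*

*(a) For all $1\le k\le n$,*

$$
\mathbb E\Delta_k^-\le C(D+A),\qquad \mathbb E\Delta_k^+\le C(D+A+B).
$$

*(b) Let $G\to\infty$ and $k\to\infty$ with $k\le m^{1/2}G^{3/4}$, the group size $m\ge2$ being fixed or varying in any way. With probability tending to one,*

$$
\Delta_k^-\ge c(D+A),\qquad \Delta_k^+\ge c(D+A+B).
$$

*If also $k\log G=o(G)$, a change of at least $cD$ in either direction is attained without moving any record by more than $o(n)$ ranks.*

The term $D$ is the displacement, and the other two are direct. The term $A$ comes from altering groups whose residuals are already extreme. The term $B$ comes from concentrating the corrupted records in a few groups, which helps only to raise the statistic.

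The last assertion shows that the errors need not be gross. If the predictions converge uniformly to a continuous quantile function, every corrupted prediction is wrong by $o(1)$. Conversely, extreme errors do no more harm when $k\le m/2$. The upper bound uses the range of the corrupted predictions only to keep each group's variance of order $m$, and for such $k$ the clean records already ensure this.

### 4.2 False alarms and hidden misfit

Define

$$
k_+=\min\Bigl\{\frac{m}{(\log m)^{3/2}},\ (nm)^{1/4}\Bigr\},\qquad
k_-=\min\Bigl\{\frac{m}{(\log m)^{3/2}},\ \Bigl(\frac{n}{\log G}\Bigr)^{1/2}\Bigr\}.
$$

**Theorem 2 (Tolerance).** *Assume (A1) and (A2), let $G\to\infty$, and fix one of the two signs.*

*(a) If $k/k_\pm\to0$, then $\Delta_k^\pm/\sqrt G\to0$ in probability. The probability that some $k$-corruption turns acceptance into rejection (sign $+$), or rejection into acceptance (sign $-$), tends to zero.*

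*(b) If $k/k_\pm\to\infty$, then $\Delta_k^\pm/\sqrt G\to\infty$ in probability. If moreover $\mathbb EH=G+O(\sqrt G)$, as under calibration, some $k$-corruption drives the $p$-value in probability to zero (sign $+$) or to one (sign $-$).*

Table 1 lists the three regimes. In the first, collecting more patients at the same group size buys no protection.

**Table 1.** Order of the number of corrupted records that the test tolerates.

| Group size | Against a false alarm | Against a hidden misfit |
|---|---|---|
| $m\le n^{1/3}\log^2 n$ | $m/(\log m)^{3/2}$ | $m/(\log m)^{3/2}$ |
| $n^{1/3}\log^2n\le m\le n^{1/2}\log n$ | $(nm)^{1/4}$ | $m/(\log m)^{3/2}$ |
| $n^{1/2}\log n\le m=o(n)$ | $(nm)^{1/4}$ | $(n/\log G)^{1/2}$ |

Theorem 1 also gives the cost of reversing a decisive verdict. For example, let $m\le G^{1/6}$ and $z\to\infty$ with $z\le G^{1/4}$. Then moving $H$ by $z\sqrt{2G}$ in either direction takes of order $z^2m/(\log m)^{3/2}$ records.

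### 4.3 Groups of twenty-five

**Proposition 1 (Fixed group size).** *Assume (A1) and a calibrated model. For fixed $m$ and $k$, and for either sign,*

$$
\liminf_{G\to\infty}\ \frac{\mathbb E\Delta_k^\pm}{\sqrt{2G}}\ \ge\ \frac{\sqrt{2\pi k(m-1)}}{m}.
$$

At $m=25$ the right side exceeds $0.49\sqrt k$. In large samples, twelve well-chosen records therefore move $(H-G)/\sqrt{2G}$ by at least $1.70$ on average. The distance from its null mean to its $5\%$ critical value is $1.645$.

### 4.4 Averaging over the boundaries

Displacement exploits the choice of where the groups begin. That choice disappears if every window is used:

$$
\bar H=\frac1m\sum_{a=0}^{n-m}\rho_a^2 .
$$

This construction is not new. It is the overlapping-cell idea of Hall (1985), and is close to the smoothed statistic of le Cessie and van Houwelingen (1991).

**Proposition 2 (Overlapping groups).** *Assume (A1) and (A2). Over all $k$-corruptions,*

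$$
\sup|\bar H'-\bar H|\le Ck,\qquad \mathbb E\sup|\bar H'-\bar H|\le C(A+B).
$$

*Under calibration $\bar H$ has mean $(n-m+1)/m$ and, as $G\to\infty$, is asymptotically normal with variance of order $G$.*

The term $D$ has gone. The test that standardises $\bar H$ by its null mean and variance tolerates $o(\max\{\sqrt G,(nm)^{1/4}\})$ records. This includes $o(n^{1/3})$ records at every group size, and $o(\sqrt n)$ at a fixed one.

## 5 Discussion

### 5.1 What pooling leaves unprotected

Bounded influence on every group residual does not by itself protect a verdict. It also matters how the residuals are combined. Consider a linear statistic $\sum_gw_g(O_g-E_g)$ in the observed and expected counts, with fixed weights. A $k$-corruption changes each cumulative sum of $O_g-E_g$ by at most $2k$. Summation by parts then bounds the change in the statistic by

$$
2k\Bigl(|w_{G-1}|+\sum_g|w_{g+1}-w_g|\Bigr).
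$$

For smooth weights this does not grow with $G$, because what a displaced record takes from one group it returns to the next. Squaring each residual destroys the cancellation. This suggests that the smooth projection in EDGE, introduced for power, also matters for its robustness at fine partitions.

Simulations with randomly corrupted records do not reveal the worst case. A corruption that ignores the outcomes produces a fixed path $s$, for which the displacement (1) has mean close to zero.

### 5.2 Recommended use

1. At ten groups $D$ is at most a constant multiple of $A$, and Theorem 1(a) shows that $o(\sqrt n)$ records are harmless. This supports the advice of Ebrahim et al. (2026) to use ten groups when protection comes first.
2. With many small groups, a large sample is no evidence that a Hosmer–Lemeshow verdict is stable.
3. When a fine omnibus test is wanted, use $\bar H$. It is computed from cumulative sums in one pass over the sorted records.

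### 5.3 Limitations and further work

The results concern frozen, distinct predictions bounded away from zero and one, and groups of exactly equal size. Refitting a model with several covariates reorders the clean records as well, and is not covered. The thresholds are worst-case orders, and their constants are not determined. Proposition 1 is a large-sample bound whose finite-sample accuracy has not been examined.

## Appendix A. Assumptions and proofs

**Assumptions.** Throughout, $n=Gm$ with $G,m\ge2$, and $\varepsilon>0$ and $K\ge0$ are fixed.

**(A1)** The predictions satisfy $\varepsilon\le p_1<\dots<p_n\le1-\varepsilon$. Corrupted predictions also lie in $[\varepsilon,1-\varepsilon]$, and ties that they create may be broken in any way.

**(A2)** The outcomes are independent Bernoulli variables with means $p_i^*=p_i+\delta_i\in[\varepsilon,1-\varepsilon]$, where

$$
\max_i|\delta_i|+\sum_i|\delta_{i+1}-\delta_i|\le K/\sqrt m .
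$$

**Notation.** Constants $c,C$ depend only on $\varepsilon$ and $K$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$, and $\xi_i=y_i-p_i^*$. To define $\rho_a$ for all $a\ge0$, append independent auxiliary records with $p_i=p_n$ and $p_i^*=p_n^*$ for $i>n$.

For a set $I$ of $J$ consecutive group indices, let $T(I,k)$ consist of the integer vectors $(s_g)_{g\in I}$ with

$$
|s_{\min I}|+\sum_g|s_{g+1}-s_g|\le k,\qquad s_{g+1}-s_g\ge-m/2,\qquad gm+s_g\ge0 .
$$

Let $X_g(j)$ be $\rho_{gm+j}^2-\rho_{gm}^2$ minus its mean, and put $X(s)=\sum_{g\in I}X_g(s_g)$.

### A.1 Three facts about windows

**Replacing records.** For any set of $m$ records, the numerator of the residual is at most $m$ in absolute value and the variance lies in $[cm,m/4]$. Replacing one record changes each by at most $2$. Hence every residual is at most $C\sqrt m$ in absolute value, and replacing at most $j$ records changes it by at most $C\min(j,m)/\sqrt m$. If this turns $\rho_a$ into $r$, then

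$$
-\frac{Cj|\rho_a|}{\sqrt m}\le r^2-\rho_a^2\le\frac{Cj|\rho_a|}{\sqrt m}+\frac{Cj\min(j,m)}{m}. \tag{2}
$$

**Sliding a window.** Hoeffding's inequality and (A2) give $\|\rho_a\|_{\psi_2}\le C$. Let $0\le j\le h\le m$. The numerators of $\rho_{a+j}$ and $\rho_a$ differ by two partial sums of $j$ terms, each with mean at most $K\sqrt h$ in absolute value. Their denominators have ratio $1+O(h/m)$. Hoeffding's maximal inequality therefore gives $\|\max_{j\le h}|\rho_{a+j}-\rho_a|\|_{\psi_2}\le C\sqrt{h/m}$. Factorising the difference of squares,

$$
\Bigl\|\max_{0\le j\le h}|\rho_{a+j}^2-\rho_a^2|\Bigr\|_{\psi_1}\le C\sqrt{\frac hm},\qquad
\|\rho_a^2-\rho_b^2\|_{\psi_1}\le C\sqrt{\frac{\min(|a-b|,m)}{m}} . \tag{3}
$$

Put $R=\max_{a\le4n}|\rho_a|$. A union bound over stretches of $m$ windows gives

$$
\mathbb ER\le C\sqrt{\log G},\qquad \Pr\bigl(R>C\sqrt{\log G}\bigr)\le1/G . \tag{4}
$$

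**The mean.** With sums over the window,

$$
\mu_a=\mathbb E\rho_a^2=\frac{(\sum\delta_i)^2+\sum p_i^*(1-p_i^*)}{\sum p_i(1-p_i)} .
$$

Since $|\sum\delta_i|\le K\sqrt m$,

$$
|\mu_{a+1}-\mu_a|\le\frac Cm\bigl\{p_{a+m+1}-p_{a+1}+\sqrt m\,|\delta_{a+m+1}-\delta_{a+1}|\bigr\}.
$$

Over any residue class of $a$ modulo $m$ these terms sum to at most $C/m$. Summing over the offsets of absolute value at most $\|s\|_\infty$ gives

$$
\Bigl|\sum_g(\mu_{gm+s_g}-\mu_{gm})\Bigr|\le C\|s\|_\infty/m . \tag{5}
$$

### A.2 The upper bound for displacement

**Lemma 1.** *For $k\ge1$ and $\sigma=\sqrt{Jk/m}$,*

$$
\Bigl(\mathbb E\max_{s\in T(I,k)}X(s)^2\Bigr)^{1/2}\le C\sigma\log^{3/4}(e\min\{k,m,J\}).
$$

We use the following chaining theorem (Dirksen, 2015, Theorem 3.5 and equation (4)). For a finite metric space, let

$$
\gamma_\alpha(T,d)=\inf\ \sup_{s\in T}\sum_{\ell\ge0}2^{\ell/\alpha}d(s,T_\ell),
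$$

with the infimum over subsets satisfying $|T_0|=1$ and $|T_\ell|\le2^{2^\ell}$. Suppose that $X(0)=0$ and that, for all $s,s'\in T$ and $x\ge0$,

$$
\Pr\bigl\{|X(s)-X(s')|>C(\sqrt x\,d_2(s,s')+x\,d_1(s,s'))\bigr\}\le2e^{-x}. \tag{6}
$$

Then $\|\max_T|X|\|_{L^2}\le C\{\gamma_2(T,d_2)+\gamma_1(T,d_1)\}+2\max_T\|X(s)\|_{L^2}$. Moreover $\gamma_1(T,d)\le C\int_0^\infty\log\mathcal N(T,d,r)\,dr$, where $\mathcal N$ is the covering number.

**Step 1: increments.** On $T=T(I,k)$ take

$$
d_2(s,s')^2=\frac1m\sum_g\min(|s_g-s_g'|,m),\qquad d_1(s,s')^2=\frac{\|s-s'\|_\infty}{m}.
$$

Each summand of $X(s)-X(s')$ depends on two windows. The windows of either path start at least $m/2$ apart, so a given window meets at most four of them. Each summand therefore shares records with at most sixteen others, and the summands split into seventeen classes of independent variables. Bernstein's inequality in each class, with (3), gives (6). In particular $\|X(s)\|_{L^2}\le C\sigma$.

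Every $s\in T$ can be written as $u-w$ with $u,w\in\mathcal M$, the set of nondecreasing sequences of length $J$ in $\{0,\dots,k\}$.

**Step 2: the functional $\gamma_1$.** For $x>0$, round $u$ and $w$ down to multiples of $kx/J$. With $b=\lfloor J/x\rfloor$, each has at most $\binom{J+b}{b}\le e^{J\eta(x)}$ roundings, where

$$
\eta(x)=x^{-1}\log(1+x)+\log(1+1/x).
$$

Paths with the same pair of roundings are within $\sqrt{2kx/(Jm)}$ in $d_1$. Hence

$$
\gamma_1(T,d_1)\le C\sigma\int_0^\infty\eta(x)x^{-1/2}\,dx\le C\sigma .
$$

**Step 3: nets for monotone sequences.** We construct $\mathcal M_\ell\subset\mathcal M$ with $\log|\mathcal M_\ell|\le C2^\ell$ such that every $u\in\mathcal M$ satisfies

$$
\min_{u'\in\mathcal M_\ell}\|u-u'\|_1\le CJk\,2^{-\ell}\alpha_\ell(u),\qquad\sum_\ell\alpha_\ell(u)^2\le C. \tag{7}
$$

Draw $u/k$ as a staircase from $(0,0)$ to $(1,1)$, with $J$ treads of equal width. Rotation by $45^\circ$ makes it the graph of a $1$-Lipschitz function $f_u$ on $[0,\sqrt2]$ that vanishes at both ends. Rotation preserves the area between two staircases, so

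$$
\|u-u'\|_1=Jk\|f_u-f_{u'}\|_{L^1}\le CJk\|f_u-f_{u'}\|_{L^2}.
$$

Split the sine series of $f_u$ into blocks, block $i$ holding the frequencies in $[2^i,2^{i+1})$. Write the $L^2$ norm of block $i$ as $2^{-i}\beta_i$. Parseval's identity for $f_u'$ gives $\sum\beta_i^2\le C$. Let $\alpha_\ell(u)$ be the least integer power of two that is at least

$$
2^{-\ell}+\sup_i2^{-|i-\ell|/2}\beta_i .
$$

Then $\sum_\ell\alpha_\ell^2\le C$, and $\alpha_\ell$ takes at most $\ell+C$ values.

Fix its value $\alpha$. The blocks $i>\ell$ have total norm at most $C\alpha2^{-\ell}$. Block $i\le\ell$ lies in a ball of dimension $2^i$ and radius $\alpha2^{-i+(\ell-i)/2}$. That ball has a net of accuracy $\alpha2^{-\ell-(\ell-i)/2}$ with at most $(3\cdot4^{\ell-i})^{2^i}$ points. The product of these nets has at most $\exp(C2^\ell)$ points and approximates $f_u$ within $C\alpha2^{-\ell}$. Take the union over $\alpha$ and replace each point by a nearest $f_{u'}$, which at most doubles the error. This proves (7).

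Better nets exist at fine levels. Let $q=\min(k,J)$ and suppose that $x=2^\ell/q\ge1$. Code $u$ by itself if $J\le k$, and by the counts $\#\{g:u_g\ge j\}$, $j=1,\dots,k$, otherwise. The code is a monotone sequence of $q$ numbers in $[0,Jk/q]$, and it preserves $\|\cdot\|_1$. Cut this range into $\lceil q2^x\rceil$ equal cells. There are at most $(3e2^x)^q\le\exp(C2^\ell)$ monotone patterns of cells. One representative of each pattern that occurs gives a net with error at most

$$
Jk\,2^{-x}/q . \tag{8}
$$

**Step 4: the functional $\gamma_2$.** Take differences of net points and replace each by a nearest element of $T$ in $\|\cdot\|_1$. This gives sets $T_\ell\subset T$ with $\log|T_\ell|\le C2^\ell$. The error for $s=u-w$ is at most twice the sum of the errors for $u$ and $w$. Using $d_2^2\le\|\cdot\|_1/m$, we bound $\sum_\ell2^{\ell/2}d_2(s,T_\ell)$ in three ranges.

- For $2^\ell\le k/m$, use $d_2\le\sqrt J$. These terms sum to at most $C\sigma$.
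- For $2^\ell\ge q$, (8) bounds the term by $C\sigma\sqrt{x2^{-x}}$. These also sum to at most $C\sigma$.
- At most $\Lambda=1+\log_2\min(k,m,J)$ levels remain. By (7) and Hölder's inequality they contribute at most $C\sigma\sum_\ell\{\alpha_\ell(u)+\alpha_\ell(w)\}^{1/2}\le C\sigma\Lambda^{3/4}$.

Shifting the index by a constant brings the cardinalities below $2^{2^\ell}$. The first few sets may then be taken to be $\{0\}$, at a cost of $C\sigma$. The chaining theorem completes the proof. $\square$

### A.3 The lower bound for displacement

**Lemma 2.** *For an integer $1\le h\le m/2$, let $T^+(I,h)=T(I,3h)\cap\{0,\dots,h\}^I$ and $\sigma=\sqrt{Jh/m}$. For either sign,*

$$
\mathbb E\max_{s\in T^+(I,h)}\pm X(s)\ge c\,\sigma\log^{3/4}(e\min\{h,J\}).
$$

The proof is the same for both signs, and we write it for $+$.

**Step 1: distinct paths see distinct noise.** Let $s,s'\in\{0,\dots,h\}^I$. Call $(gm+h,gm+m]$ the core of group $g$. It contains at least $m/2$ records, and under either path these lie in the $g$th window and in no other. There are $2|s_g-s'_g|$ records in exactly one of the two $g$th windows, and none of them is in any core.

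For a core record $i$ and such a record $j$, the coefficient of $\xi_i\xi_j$ in $X(s)-X(s')$ is at least $8/m$ in absolute value. The products $\xi_i\xi_j$, $i<j$, are orthogonal to one another and to all functions of a single outcome. Therefore

$$
\operatorname{Var}\{X(s)-X(s')\}\ge c\|s-s'\|_1/m . \tag{9}
$$

For the constant path $s\equiv h$, (9) and (6) give $\mathbb EX^2\ge c\sigma^2$ and $\mathbb EX^4\le C\sigma^4$. Hölder's inequality then gives $\mathbb E\max(0,X)=\frac12\mathbb E|X|\ge c\sigma$. This proves the lemma when $\min(h,J)$ is bounded, so we now assume that it exceeds a large constant.

**Step 2: a family of paths.** Let $\nu$ be the largest integer with $4^\nu\le\min(h,J)^{1/4}$, and put $\kappa=1/(4\sqrt\nu)$. Consider the $4$-adic intervals $Q\subset[0,1]$ of lengths $1,4^{-1},\dots,4^{1-\nu}$. Let $\tau_Q(x)=\operatorname{dist}(x,\mathbb R\setminus Q)$ be the tent over $Q$, which has area $|Q|^2/4$.

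Let $\mathcal F$ consist of the functions $f=\kappa\sum_Q\theta_Q\tau_Q$ built from long intervals to short ones by the following rule. The sum over the strict ancestors of $Q$ is linear on $Q$. If its slope is at most $1/2$ in absolute value, $Q$ is *active* and $\theta_Q$ may be $1$ or $-1$. Otherwise $\theta_Q=0$. Every $f\in\mathcal F$ is $1$-Lipschitz and vanishes at $0$ and $1$, so $|f|\le1/2$. Also $\log|\mathcal F|\le4^\nu$.

For $f\ne f'$, let $\mathcal Q$ be the set of maximal intervals at which their coefficients differ. These intervals are disjoint. Each is active for both functions, with opposite signs. On $Q\in\mathcal Q$ the ancestors cancel, and the tents over the strict descendants have total area at most $|Q|^2/12$. Hence

$$
\|f-f'\|_{L^1}\ge2\kappa\sum_{Q\in\mathcal Q}\Bigl(\frac14-\frac1{12}\Bigr)|Q|^2=\frac\kappa3\sum_{Q\in\mathcal Q}|Q|^2 . \tag{10}
$$

In particular $\|f-f'\|_{L^1}\ge\kappa\min(h,J)^{-1/2}$.

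Define a path $s^f$ whose successive entries are $\lfloor h\{\frac12+f(j/J)\}\rfloor$, $j=0,\dots,J-1$. The function $f$ has at most $4^\nu\le h$ monotone pieces, and rounding adds at most one to the variation on each. Thus $s^f\in T^+(I,h)$. Comparing a Riemann sum with its integral,

$$
\|s^f-s^{f'}\|_1\ge Jh\bigl(\|f-f'\|_{L^1}-J^{-1}-h^{-1}\bigr)\ge\tfrac12Jh\|f-f'\|_{L^1}. \tag{11}
$$

**Step 3: the Gaussian maximum.** Put $W=(X(s^f)/\sigma)_{f\in\mathcal F}$. Let $\Gamma$ be an independent centred Gaussian vector with the same covariance matrix $\Sigma$. By (9) and (11), $\mathbb E(\Gamma_f-\Gamma_{f'})^2\ge c\|f-f'\|_{L^1}$.

Take independent standard normal variables $\zeta_{Q,\theta}$, one for each interval $Q$ and each assignment of coefficients to $Q$ and its ancestors. Set

$$
Y_f=\sqrt\kappa\sum_{Q\text{ active}}|Q|\,\zeta_{Q,\theta}.
$$

Only intervals inside members of $\mathcal Q$ contribute to $Y_f-Y_{f'}$. By (10),

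$$
\mathbb E(Y_f-Y_{f'})^2\le\frac{8\kappa}3\sum_{Q\in\mathcal Q}|Q|^2\le8\|f-f'\|_{L^1}.
$$

The Sudakov–Fernique comparison therefore gives $\mathbb E\max\Gamma\ge c\,\mathbb E\max Y$.

Choose $f$ greedily from long intervals to short ones, taking at each active interval the sign with the larger $\zeta$. Given the earlier choices, this sign is a fair coin and the chosen variable has mean $1/\sqrt\pi$. The ancestral slope on any $Q$ is thus a martingale sum with second moment at most $\nu\kappa^2=1/16$. By Chebyshev's inequality, $Q$ is active with probability at least $3/4$. The lengths in each generation sum to one, so

$$
\mathbb E\max\Gamma\ge c\,\nu\sqrt\kappa\ge c\,\nu^{3/4}. \tag{12}
$$

**Step 4: return to binary outcomes.** We use the smooth-maximum interpolation of Chatterjee (2005) and Chernozhukov et al. (2013). With $\lambda=J^{1/4}$, let $F(x)=\lambda^{-1}\log\sum_fe^{\lambda x_f}$. Then

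$$
0\le F(x)-\max_fx_f\le1,\qquad|\nabla^3F[u,v,w]|\le C\lambda^2\|u\|_\infty\|v\|_\infty\|w\|_\infty .
$$

Write $W=\sum_gU_g$ with $U_g=(X_g(s_g^f)/\sigma)_f$. These vectors are centred and $1$-dependent, and (3) gives $\mathbb E\|U_g\|_\infty^3\le CJ^{-3/2}$. For $Z_t=\sqrt t\,W+\sqrt{1-t}\,\Gamma$, Gaussian integration by parts gives

$$
2\frac{d}{dt}\mathbb EF(Z_t)=t^{-1/2}\sum_g\mathbb E\{\nabla F(Z_t)\cdot U_g\}-\langle\mathbb E\nabla^2F(Z_t),\Sigma\rangle .
$$

Let $S_g$ and $S_g'$ be the sums of $U_{g'}$ over $|g'-g|\le1$ and $|g'-g|\le2$. Expand $\nabla F(Z_t)$ about $Z_t-\sqrt t\,S_g$. This point is independent of $U_g$, so the constant term contributes zero. In the linear term, move the argument of the Hessian to $Z_t-\sqrt t\,S'_g$, which is independent of $(U_g,S_g)$. Factorise the expectation and move the argument back to $Z_t$. Bounding the three errors by the third derivative,

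$$
t^{-1/2}\,\mathbb E\{\nabla F(Z_t)\cdot U_g\}=\langle\mathbb E\nabla^2F(Z_t),\mathbb E S_gU_g^\top\rangle+O(\lambda^2J^{-3/2}).
$$

Since $\sum_g\mathbb ES_gU_g^\top=\Sigma$, the derivative is $O(\lambda^2J^{-1/2})=O(1)$. With (12), this gives $\mathbb E\max W\ge c\nu^{3/4}-C$, which proves the lemma. $\square$

### A.4 Proof of Theorem 1

**Step 1: every corruption gives a path.** Clean records keep their relative order. Let $a_g$ be the largest original index of a clean record among the first $gm$ records of the new order, or zero if there is none. Let $j_g$ count the corrupted records in the new group $g$, and let $l_g$ count those with original index in $(a_g,a_{g+1}]$. Then

$$
a_{g+1}-a_g=m-j_g+l_g,\qquad\sum_gj_g\le k,\qquad\sum_gl_g\le k .
$$

The new group shares at least $m-\max(j_g,l_g)$ clean records with the window $(a_g,a_g+m]$. By (2),

$$
-\frac{CkR}{\sqrt m}\le H'-\sum_g\rho_{a_g}^2\le\frac{CkR}{\sqrt m}+CB . \tag{13}
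$$

The path $t_g=a_g-gm$ may fall too steeply to belong to $T$. Define $s_0=0$ and

$$
s_{g+1}=\max\{t_{g+1},\,s_g-\lfloor m/2\rfloor\}.
$$

Then $s\ge t\ge-k$, and an upward step of $s$ is at most $l_g$. So $s$ rises by at most $k$ in total and falls by at most $2k$, and $s\in T(\{0,\dots,G-1\},3k)$.

We have $s_g\ne t_g$ only immediately after a fall of $\lfloor m/2\rfloor\ge m/3$, which happens at most $6k/m$ times. Replacing $a_g$ by $gm+s_g$ in (13) therefore costs at most $6kR^2/m\le CkR/\sqrt m$. With (5),

$$
\Delta_k^-\le\max_s|X(s)|+\frac{Ck(R+1)}{\sqrt m},
$$

and the same holds for $\Delta_k^+$ with $CB$ added. Lemma 1 and (4) prove (a).

**Step 2: a favourable path.** From here on, assume the conditions of (b). Put $q=\min(k,G)$, $N=\min(k,m,G)$ and

$$
b=\Bigl\lfloor\frac{q}{2N^{1/5}}\Bigr\rfloor,\qquad h=\Bigl\lfloor\frac k{2b}\Bigr\rfloor,\qquad J=\Bigl\lfloor\frac Gb\Bigr\rfloor-1 .
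$$

Then $b\to\infty$, $h\asymp k/b$, $J\asymp G/b$ and $\min(h,J)\ge\max(1,cN^{1/5})$. Moreover, eventually,

$$
h\le\{1+o(1)\}\max(m^{1/5},m^{1/2}G^{-1/20})\le\sqrt m .
$$

As $h$ is an integer and $m\ge2$, this implies $h\le m/2$.

Take $b$ consecutive blocks of $J+1$ groups, and let $I_i$ be the last $J$ groups of block $i$. Fix a sign and put $M_i=\max_{T^+(I_i,h)}\pm X$. The $M_i$ depend on disjoint sets of records, so they are independent. Lemmas 1 and 2 give $\mathbb EM_i^2\le C(\mathbb EM_i)^2$, and their means are all of the same order. By Chebyshev's inequality, with probability at least $1-C/b$,

$$
\sum_iM_i\ge c\,b\sqrt{Jh/m}\,L^{3/4}\ge cD .
$$

Join the maximising paths, setting $s_g=0$ at every other index, including $g=G$. The result satisfies $\pm X(s)\ge cD$ and $\sum_g|s_{g+1}-s_g|\le4hb\le2k$.

**Step 3: the path is produced by a corruption.** Cut the sorted list at the positions $gm+s_g$. Piece $g$ has $m+s_{g+1}-s_g\ge m/2$ records, and within each block the surpluses and deficits balance. Remove the surplus from the end of each long piece. Assign these records to the short pieces of the same block, giving each a prediction sufficiently close to that of a member of its new piece. This corrupts at most $k$ records, and no record moves by more than $n/b=o(n)$ ranks.

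The new group $g$ differs from the window at $gm+s_g$ in at most $|s_{g+1}-s_g|\le h\le\sqrt m$ records. By (2), (4) and (5), with probability tending to one,

$$
\Delta_k^\pm\ge\pm(H'-H)\ge cD-CA . \tag{14}
$$

Since $A/D\le\sqrt{k\log G/G}$, this proves the last assertion of the theorem. It also proves (b) when $m\le G^{1/6}$. In that case $k\le G^{5/6}$, so $A=o(D)$ and $B/D\le\sqrt{km/G}\le1$.

**Step 4: the direct terms.** Let $m>G^{1/6}$. Exchanging the predictions of an event in one group and a non-event in another corrupts two records. It transfers one event between the groups and leaves all expected counts and variances unchanged. By Hoeffding's inequality, with probability tending to one every group has at least $\varepsilon m/2$ events and $\varepsilon m/2$ non-events.

The residuals $\rho_{gm}$ are independent, with bounded means and with variances in $[c,C]$. Their Berry–Esseen error is at most $C/\sqrt m\le CG^{-1/12}$. For a small constant $c_1$ and large $G$, each of the events $\pm\rho_{gm}\ge c_1\sqrt{\log G}$ therefore has probability at least $G^{-1/20}$. With probability tending to one there are at least $G^{9/10}$ high groups and as many low ones.

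Spread $\lfloor k/2\rfloor$ transfers over disjoint pairs of a high and a low group, with at most $\sqrt m$ transfers a pair. At most $G^{3/4}$ pairs are needed, and no residual moves by more than $C$. Each transfer from high to low lowers $H$ by at least $c\sqrt{\log G/m}$, and each in the opposite direction raises it by at least that much. Thus $\Delta_k^\pm\ge cA$.

Finally, let $j=\min(\lfloor k/2\rfloor,\lfloor\varepsilon m/2\rfloor)$. Transferring $j$ events between two groups raises $H$ by at least $8j^2/m$ on average over the two directions. Use the better direction in each of $\lfloor k/(2j)\rfloor=o(G)$ disjoint pairs. This gives $\Delta_k^+\ge cB$. Combining these two bounds with (14) proves (b). $\square$

### A.5 Proof of Theorem 2

We have

$$
\frac D{\sqrt G}=\Bigl(\frac{kL^{3/2}}m\Bigr)^{1/2},\qquad
\frac A{\sqrt G}=\frac{k}{(n/\log G)^{1/2}},\qquad
\frac B{\sqrt G}=\frac{k\min(k,m)}{(nm)^{1/2}} .
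$$

Since $L\le C\log m$ and $(nm)^{1/4}\le(n/\log G)^{1/2}$, Theorem 1(a) gives the first claim of (a). The summands of $H$ are independent with bounded third moments. Their variances are at least $c$, by the orthogonality used for (9). By the Berry–Esseen theorem, $H$ lies within $o(\sqrt G)$ of the critical value with probability tending to zero. This proves (a).

For (b), note that $c\sqrt m\le k_\pm\le\sqrt n$, so $k\to\infty$. Since $\Delta_k^\pm$ increases with $k$, we may assume $k\le m^{1/2}G^{3/4}$ and apply Theorem 1(b). Pass to a subsequence on which one term attains the minimum defining $k_\pm$.

- If it is $m/(\log m)^{3/2}$, then $G\ge m/\log^3m$ and $k\ge c\sqrt m$. Hence $L\ge c\log m$ and $D/\sqrt G\to\infty$.
- If it is $(n/\log G)^{1/2}$, then $A/\sqrt G\to\infty$.
- If it is $(nm)^{1/4}$, then $m\to\infty$ and $m/k_+\ge(\log m)^{3/2}\to\infty$. Hence $B/\sqrt G\to\infty$.

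The claim about $p$-values follows from $H=\mathbb EH+O_p(\sqrt G)$. $\square$

### A.6 Proof of Proposition 1

Here constants may depend on $m$ and $k$. Put $z_i=(y_i-p_i)/\sqrt{p_i(1-p_i)}$ and

$$
w_g=\frac2m\,(z_{gm+m+1}-z_{gm+1})\sum_{i=2}^mz_{gm+i}.
$$

Since $\rho_a=m^{-1/2}\sum_{i=a+1}^{a+m}z_i+O(p_{a+m}-p_{a+1})$,

$$
\rho_{gm+1}^2-\rho_{gm}^2=w_g+\frac{z_{gm+m+1}^2-z_{gm+1}^2}{m}+O(p_{gm+m+1}-p_{gm+1}).
$$

Over any run of groups the last two terms sum to $O(1)$. The $w_g$ are bounded martingale differences for the filtration $\sigma(z_i:i\le gm+m+1)$. Their conditional variances are $4(m-1)(1+z_{gm+1}^2)/m^2$, which average to $8(m-1)/m^2$. By the martingale functional central limit theorem, their partial sums divided by $\sqrt{2G}$ converge to $2\sqrt{m-1}/m$ times a standard Brownian motion.

Split the groups into $k$ nearly equal blocks. As in Step 3 of Section A.4, one corrupted record shifts by one place any chosen run in a block, its first group excepted, with a direct effect of $O(1)$. Choose the best run in each block. By Lévy's identity, the largest rise, or fall, of Brownian motion in a time $1/k$ has the law of its largest absolute value. Its mean is $\sqrt{\pi/(2k)}$. Summing over the blocks and applying Fatou's lemma gives the bound. $\square$

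### A.7 Proof of Proposition 2

Delete and reinsert the corrupted records one at a time. A window of any intermediate list differs from an original window in at most $2k$ records. Its residual is therefore at most

$$
R'=R+C\min(k,m)/\sqrt m\le C\sqrt m
$$

in absolute value. An insertion or a deletion alters at most $m$ windows, each by one record, and creates or removes one window. All other windows persist as sets of records. By (2) it changes $\bar H$ by at most $CR'/\sqrt m+R'^2/m\le CR'/\sqrt m$. Summing over at most $2k$ operations and using (4) gives both bounds.

Under calibration $\mathbb E\rho_a^2=1$, which gives the mean. Collecting $m$ consecutive windows at a time writes $\bar H$ as a sum of $G$ terms that are $1$-dependent, with bounded moments. So its variance is at most $CG$. For $m<i<j\le n-m$ with $j-i\le m/2$, the coefficient of $\xi_i\xi_j$ in $\bar H$ is at least $4/m$. So the variance is at least $cG$ for large $G$. The central limit theorem for $1$-dependent arrays completes the proof. $\square$
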